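# The Memory Cost of Compressing Lazy Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers for sparse layers update their momentum lazily: when row $i$ receives a gradient $g$, they set $m_i\leftarrow\gamma m_i+g$ and leave the other rows alone. Count-sketch optimizers compress this vector on the grounds that the update is linear and the vector has few large entries. We ask how much memory any data structure needs to track it. Assume that $\|m\|_p\le1$ throughout a stream of $T$ updates to $n$ rows, and allow a constant additive error. The answer has a threshold at $\gamma=1/2$. For $\gamma<1/2$, a constant number of stored entries suffices. For $1/2<\gamma<1$, the optimal memory is
$$\min\Big\{n,\ \exp\sqrt{2p\,\ln\tfrac{\gamma}{1-\gamma}\,\ln T}\Big\}^{1+o(1)}$$
bits, up to a factor $\ln n$. The lower bound holds for all randomized algorithms, and a deterministic table with a simple cleaning rule attains it. In particular, at the usual value $\gamma=0.9$, no structure of polylogarithmic size has the Count-Sketch error guarantee. Non-negative variables, such as Adam's second moment, need only a constant number of entries at every decay rate.

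## 1 Introduction

In a model with a large vocabulary, the optimizer's auxiliary variables can occupy more memory than the parameters. Spring, Kyrillidis, Mohan and Shrivastava [1] proposed storing them in count-sketches. Their optimizers exploit the sparsity of embedding and softmax layers by touching only the rows that receive a gradient. The momentum being compressed therefore follows the *lazy* rule
$$m_i\leftarrow\gamma\, m_i+g,\qquad\text{all other rows unchanged.}\tag{1}$$

They give two reasons to expect accurate estimates. The entries of $m$ follow a power law, and (1) can be written as the additive update $m_i\mathrel{+}=(\gamma-1)m_i+g$. However, this increment contains $m_i$, which the sketch does not know. Their algorithm substitutes an estimate, so each estimation error is written back into the sketch. The standard Count-Sketch analysis does not cover this feedback. Their convergence theorem does not address it for momentum either, since it assumes that the first moment is switched off.

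This raises a basic question. **Can any small data structure track lazy momentum, given that it always has few large entries?**

Both extreme decay rates are easy. At $\gamma=0$, each update reveals the new value, and we store the large ones. At $\gamma=1$, the updates are additive, and Count-Sketch applies. We show that the problem is hard for the rates $1/2<\gamma<1$ that are used in practice, and we determine its cost, including the constant in the exponent.

The cost depends on the length of training. For streams of polynomial length it is $\exp(\Theta(\sqrt{\ln n}))$, which exceeds every power of $\ln n$ and is below every power of $n$. For streams of suitable quasi-polynomial length it reaches $n^{1-o(1)}$.

## 2 Lazy Momentum and Streaming Setting

The vector $m\in\mathbb R^n$ starts at zero and receives at most $T$ updates $(i,g)\in[n]\times\mathbb R$, each acting by (1). We assume $n,T\ge3$. We take one number per row; a matrix can be handled column by column. Adam's moving averages have the same form after rescaling their inputs.

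**Bounded Streams:** Fix $p>0$. A stream is *bounded* if $\sum_i|m_i|^p\le1$ after every update. The $t$-th largest entry is then at most $t^{-1/p}$ in magnitude, while the identities of the large entries may change freely. This models the behavior reported in [1]. Smaller $p$ means a steeper power law.

**Tracking:** An algorithm reads the stream once and keeps $s$ bits between updates. It has unlimited computation and a free read-only random string. It *tracks* $m$ if, for every bounded stream and every row $i$, its final estimate of $m_i$ has error at most $\varepsilon$ with probability at least $2/3$. Let $S(n,T)$ be the least possible $s$. We treat $\gamma,p,\varepsilon$ as constants, and all asymptotic notation may depend on them.

**Count-Sketch Error:** For additive updates, $O(\varepsilon^{-2})$ counters estimate a given coordinate within $\varepsilon\|m\|_2$ with probability $2/3$ [2]. For $p\le2$, this guarantee implies tracking. A lower bound on $S(n,T)$ therefore applies to every structure that offers the Count-Sketch guarantee under (1).

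## 3 Intuition

This section is informal. The proofs are in the Appendix.

**Ghost Entries:** Suppose that we keep a table of estimates and discard any estimate smaller than $\theta$. A row that repeatedly receives gradients just below $\theta$ stays out of the table, while its true value approaches $\theta/(1-\gamma)$. One more gradient can now cancel it exactly. That gradient has magnitude about $\kappa\theta$, where
$$\kappa=\frac{\gamma}{1-\gamma}.$$
The table believes that the row has jumped from zero to magnitude $\kappa\theta$, when it has actually returned to zero. We call such an entry a *ghost*.

If $\gamma<1/2$, then $\kappa<1$ and the ghost is discarded at once. If $\gamma>1/2$, it is stored. Ghosts contribute nothing to $\|m\|_p$, so the stream can keep producing them until the table overflows. The table must then discard entries of size $\kappa\theta$, which makes ghosts of size $\kappa^2\theta$ possible.

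**Why the Error Grows Slowly:** A table with $K=\kappa^{pL}$ entries can start with $\theta\approx\kappa^{-L}$. At most $\kappa^{pr}$ rows have true magnitude $\kappa^{-r}$ at any one time. Hence one overflow at the next smaller scale hides at most $\kappa^{pr}$ such rows, and about $K/\kappa^{pr}$ overflows are needed to fill the table with their ghosts. Reaching constant error takes time
$$T\approx\prod_{r=1}^{L}K/\kappa^{pr}\approx\kappa^{pL^2/2}.$$
Solving gives $\ln K\approx\sqrt{2p\ln\kappa\ln T}$.

**Randomized Algorithms:** To hide a value, the stream must hide several gradients. A hybrid argument would multiply the algorithm's distinguishing advantage by their number at every scale, which is too costly. Instead, we place the gradients in a few random windows among many. An algorithm may well notice one of them. But to recognize that a later gradient is not a cancellation, it must be confident that they were *absent*, and this requires watching the row in almost every window. Lemma A.6 makes this precise and loses only a factor $1+O(1/L)$ per scale.

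## 4 A Momentum Table with Cleaning

Our structure groups its entries by magnitude and erases an entire group when that group fills. Its parameters are a floor $\theta_0>0$ and a resolution $\delta\in(0,1/3]$. Set
$$w=\Big\lceil4\Big(\frac{2}{\delta\theta_0}\Big)^p\Big\rceil,\qquad \xi=\frac{(1-\gamma)\delta\theta_0}{2}.$$
For $h=\theta_0(1+\delta)^\ell$ with $\ell=0,1,2,\dots$, the *class of height $h$* consists of the stored rows with $h\le|\hat m_i|<(1+\delta)h$.

> **Algorithm 1: Momentum Table**
>
> Start with an empty table. A row outside the table has $\hat m_i=0$.
>
> **UPDATE**$(i,g)$:
> 1. Store $\hat m_i\leftarrow\gamma\hat m_i+g$, rounded down to a multiple of $\xi$.
> 2. If $|\hat m_i|<\theta_0$, delete row $i$.
> 3. Otherwise, if the class of row $i$ has $w$ members, delete all of them.
>
> **QUERY**$(i)$: return $\hat m_i$.

**Cleaning:** We call a deletion in step 3 a *cleaning*. It can erase large estimates while keeping small ones. The reason is that a bounded vector cannot have $w$ entries of this size, so most members of a full class are ghosts. This differs from the cleaning heuristic of [1], which periodically rescales the whole sketch.

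## 5 Theoretical Analysis

For $\gamma>1/2$, define
$$\Phi=\exp\sqrt{2p\ln\kappa\,\ln T},\qquad X=\min\{n,\Phi\}.$$

**Theorem 5.1.** *Fix $p>0$, $\gamma\in(1/2,1)$ and $\varepsilon>0$ with $(2\varepsilon)^p<1-\kappa^{-p}$. For all $n,T$ such that $X$ is sufficiently large,*
$$X\,e^{-O((\ln\ln X)^2)}\ \le\ S(n,T)\ \le\ O\big(X(\ln X)^{p+2}\ln n\big).$$
*The upper bound is attained deterministically.*

**Theorem 5.2.** *Fix $p>0$ and $\gamma,\varepsilon\in(0,1)$. Deterministic tracking is possible with*

1. *$O(\ln n)$ bits, for streams of any length, if $\gamma<1/2$;*
2. *$O((\ln T)^{p+1}(\ln n+\ln\ln T))$ bits if $\gamma=1/2$;*
3. *$O(\ln n)$ bits, for streams of any length and any $\gamma$, if all inputs $g$ are non-negative.*

Both theorems are proved in the Appendix.

**Discussion:** For $\gamma=0.9$ and $p=2$, Theorem 5.1 covers every $\varepsilon\le0.49$, and $\Phi\approx\exp(2.96\sqrt{\ln T})$. Since it holds for every $p>0$, a steeper power law improves the constant in the exponent but does not restore polylogarithmic memory. Once $\ln T\ge(\ln n)^2/(2p\ln\kappa)$, no structure improves on the uncompressed vector by more than a factor $n^{o(1)}$.

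The lower bound uses streams chosen independently of the algorithm's randomness, and a single query. The upper bounds hold for all rows at all times. They remain valid on bounded streams whose gradients depend on earlier estimates, as gradients do in training.

The lower bound applies to the sketched Momentum and Adam first moment of [1], with counters stored in finite precision. It is an asymptotic, worst-case statement about estimation error. It does not say that those optimizers train poorly on typical data.

| Variable | Decay rate | Memory |
|---|---|---|
| Signed | $\gamma<1/2$ | $O(1)$ entries |
| Signed | $\gamma=1/2$ | at most $\mathrm{polylog}\,T$ entries |
| Signed | $1/2<\gamma<1$ | $\min\{n,\Phi\}^{1+o(1)}$ bits, up to a factor $\ln n$ |
| Signed, $p\le2$ | $\gamma=1$ | $O(1)$ counters [2] |
| Non-negative | $\gamma<1$ | $O(1)$ entries |

*Table 1: The cost of tracking a lazily updated variable with constant error.*

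## 6 Related Work

**Optimizer Compression:** Besides [1], Adafactor [3] factors the second moment, and MicroAdam [4] works from a window of compressed gradients. Marsden et al. [5] prove memory lower bounds for convex optimization in an oracle model. Everett and Paquette [6] study the dynamics of momentum under sparse updates. We know of no earlier bounds on the space needed to track (1).

**Time Decay:** In time-decayed streams [7, 8], all coordinates age on a common clock. Exponential decay is then easy, because multiplying a linear sketch by $\gamma$ multiplies the vector by $\gamma$. Under (1), every row has its own clock. Theorem 5.1 separates the two conventions.

**Resets and Contractions:** This is the closest line of work. Pavan et al. [9] study requests that reset a coordinate and show that relative error requires linear space. Cohen et al. [10] give robust polylogarithmic sketches for non-negative resettable streams. They measure error against the largest past value of the statistic, and our boundedness promise is a normalized form of that benchmark. Zhao, Wu and Yang [11] design a sketch for mixed overwrites and increments.

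Lin et al. [12] find heavy hitters under insertions and contractions, provided that the contractions do not remove too much of the total moment. As in their analysis, we use the fact that a contraction cannot increase the error of a stored counter. They also derive from set disjointness a nearly linear lower bound for moment estimation with signed updates and resets. That bound concerns relative error under a promise on the final vector. We bound the norm at all times and allow additive error. In our setting, Theorem 5.1 excludes a polynomial lower bound for streams of polynomial length.

**Techniques:** Algorithm 1 belongs to the family of counter tables that goes back to Misra and Gries [13]. Kallaugher and Price [14] showed that promises on intermediate values or on stream length can make nonlinear streaming algorithms much smaller than linear sketches. Our lower bound uses set disjointness [15, 16] and the hockey-stick divergence familiar from differential privacy. Hiding a contribution at a random time also underlies privacy amplification by random check-ins [17]. We use it to reverse the direction of a divergence bound.

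## 7 Conclusion and Future Work

Lazy momentum with $1/2<\gamma<1$ cannot be tracked in polylogarithmic space, even when it follows a power law at all times. Its cost is governed by the ratio $\gamma/(1-\gamma)$ and by the length of the stream, and cleaning by magnitude achieves that cost up to lower-order factors. We have not determined whether any dependence on $T$ is necessary at $\gamma=1/2$. It would also be useful to identify conditions on real gradient streams that rule out repeated cancellation.

## A Appendix

Apart from standard probability inequalities, we use one external result.

**Set Disjointness Bound [15, 16]:** Alice and Bob hold sets $Y,Y'\subseteq[K]$ with $|Y\cap Y'|\le1$. Every public-coin protocol that decides whether the sets intersect, with error at most $1/3$ and any number of rounds, communicates $\Omega(K)$ bits.

### A.1 Upper Bounds

Run Algorithm 1 on a bounded stream. Let $\mathcal N(\theta)$ be the total number of cleanings of classes of height at least $\theta$. It is non-increasing in $\theta$ and at most $T$. Put
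$$\Lambda=\kappa\,\frac{1+\delta}{1-\delta},\qquad\theta_*=\frac{(1-\gamma)\varepsilon}{4}.$$

**Proof of Theorem 5.2 and of the upper bound in Theorem 5.1.** In each case we choose $\delta$ and $\theta_0\le\theta_*$ so that $\mathcal N(\theta_*)=0$. By Lemma A.1, the error is then always at most $\varepsilon$. In particular, all estimates have magnitude at most $2$. The table thus has $O(w\,\delta^{-1}\ln(2/\theta_0))$ entries, each of $O(\ln n+\ln(1/\xi))$ bits.

*Non-negative inputs.* Take $\theta_0=\theta_*$ and $\delta=1/3$. By induction, $0\le\hat m_i\le m_i$. At most $\theta_0^{-p}<w$ estimates reach the floor at any time, so no cleaning occurs.

*The case $\gamma<1/2$.* Take $\theta_0=\theta_*$ and a constant $\delta$ with $\Lambda\le1$. Lemma A.2 gives $\mathcal N(\theta_*)\le\frac12\mathcal N(\theta_*/\Lambda)\le\frac12\mathcal N(\theta_*)$, so $\mathcal N(\theta_*)=0$. In these first two cases, the table has $O(1)$ entries.

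In the remaining cases $\Lambda>1$, and we take $\theta_0=\theta_*\Lambda^{-J}$ for an integer $J\ge1$. Applying Lemma A.2 at $\theta=\theta_0\Lambda^r$ for $r=1,\dots,J$ gives
$$\mathcal N(\theta_*)\le T\,2^{-J}\Lambda^{-pJ(J+1)/2}.\tag{2}$$

*The case $\gamma=1/2$.* Take $J=\lceil\log_2T\rceil+1$ and $\delta=1/(3J)$. The right side of (2) is below $1$, and $\Lambda^J=O(1)$. So $w=O((\ln T)^p)$, there are $O(\ln T)$ classes, and $1/\xi=O(\ln T)$.

*The case $\gamma>1/2$.* If $\Phi>n$, store every row, rounding after each update to a multiple of $(1-\gamma)\varepsilon$. This uses $O(n)$ bits and has error at most $\varepsilon$. Otherwise, take
$$\delta=\frac1{3\sqrt{\ln T}},\qquad J=\Bigg\lceil\sqrt{\frac{2\ln T}{p\ln\Lambda}}\Bigg\rceil.$$
The right side of (2) is again below $1$. Since $\sqrt{\ln\Lambda}=\sqrt{\ln\kappa}+O(\delta)$,
$$\Lambda^{pJ}\le\Lambda^p\exp\sqrt{2p\ln\Lambda\ln T}=O(\Phi).$$
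Hence $w=O(\Phi(\ln\Phi)^p)$, there are $O((\ln\Phi)^2)$ classes, and each entry takes $O(\ln n)$ bits. ∎

**Notation for Lemmas A.1 and A.2.** Absorb each rounding error into the corresponding gradient, and let $m'$ be the exact momentum of the resulting stream. Then $|m'_i-m_i|\le\xi/(1-\gamma)=\delta\theta_0/2$. By boundedness, at all times and for all $\theta\ge\theta_0$,
$$\#\{i:|m'_i|\ge\delta\theta\}\le\Big(\frac2{\delta\theta}\Big)^p\le\frac w4\Big(\frac{\theta_0}{\theta}\Big)^p.\tag{3}$$
Define
$$f_i=\begin{cases}|m'_i-\hat m_i|&\text{if row $i$ is stored,}\\ \gamma|m'_i|&\text{otherwise.}\end{cases}$$
Initially $f_i=0$. Step 1 multiplies $f_i$ by $\gamma$ if the row was already stored, and leaves it unchanged otherwise. So $f_i$ can increase only when row $i$ is deleted. A deletion gives
$$f_i^{\rm new}=\gamma|m'_i|\le\gamma\big(f_i^{\rm old}+|\hat m_i|\big),\tag{4}$$
where $\hat m_i$ is the deleted estimate.

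**Lemma A.1.** *If $\theta_0\le\theta_*$ and $\mathcal N(\theta_*)=0$, then $|\hat m_i-m_i|\le\varepsilon$ for all rows at all times.*

*Proof.* Every deleted estimate has magnitude below $2\theta_*$. Since $\gamma(\kappa+1)=\kappa$, (4) preserves the bound $f_i\le2\kappa\theta_*$. Thus $|m'_i-\hat m_i|\le f_i/\gamma\le\varepsilon/2$. Also $|m'_i-m_i|\le\varepsilon/2$. ∎

**Lemma A.2.** *If $\theta\ge\theta_0$ and $\theta/\Lambda\ge\theta_0$, then $\mathcal N(\theta)\le\frac12(\theta_0/\theta)^p\,\mathcal N(\theta/\Lambda)$.*

*Proof.* Put $\tau=(1-\delta)\theta$, so $\tau>\delta\theta$. An *upcrossing* is a change of some $f_i$ from below $\tau$ to at least $\tau$. A *downcrossing* is the reverse. Since each $f_i$ starts at zero, there are at least as many upcrossings as downcrossings.

A cleaning of height at least $\theta$ deletes $w$ rows. By (3), at least $w/2$ of them have $|m'_i|<\delta\theta$. Each of these has $f_i>\tau$ before the cleaning and $f_i<\delta\theta$ after it. So there are at least $\mathcal N(\theta)\,w/2$ downcrossings.

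An upcrossing occurs only at a deletion. By (4), it requires
$$|m'_i|\ge\tau/\gamma\ge\delta\theta\qquad\text{and}\qquad|\hat m_i|>\tau/\gamma-\tau=(1+\delta)\,\theta/\Lambda.$$
The second inequality shows that the deletion is part of a cleaning of height at least $\theta/\Lambda$. By the first inequality and (3), each such cleaning causes at most $\frac w4(\theta_0/\theta)^p$ upcrossings. Comparing the two counts proves the lemma. ∎

### A.2 Lower Bound

**Parameters.** Fix $z>2\varepsilon$ with $z^p<1-\kappa^{-p}$. Let $L$ be a sufficiently large integer, and set
$$k=\Big\lceil\frac{\ln L}{\ln(1/\gamma)}\Big\rceil,\qquad\lambda=\gamma+\gamma^2+\dots+\gamma^k=\kappa(1-\gamma^k),$$
$$c=\frac1{4L},\qquad C=(2/c)^k,\qquad N=16L^4C,\qquad H=C^2L^6,\qquad K=\Big\lfloor\frac{\lambda^{pL}}L\Big\rfloor.$$
For $0\le r\le L$, set
$$b_r=\lceil\lambda^{pr}/H\rceil,\qquad M_r=\lceil K/b_r\rceil,\qquad z_r=z(-\lambda)^{-r},\qquad g_r=-\gamma z_r.$$
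We have $\kappa^L/4\le\lambda^L\le\kappa^L$, and the logarithms of $C,N,H$ are $O(\ln^2L)$. For large $L$,
$$b_0=1,\qquad b_r\le4KL/H\le K/2,\qquad K\le M_rb_r\le2K.\tag{5}$$
Starting from zero, $k$ updates with gradient $g_{r+1}$ bring a row to $-\lambda z_{r+1}=z_r$. One further update with gradient $g_r$ returns it exactly to zero.

**The Hard Streams.** Partition the first $4K(L+1)$ rows uniformly at random into pools $V_0,\dots,V_L$ of size $4K$. We define two random streams by mutual recursion. Every call uses fresh randomness.

- $\mathrm{Load}_r(A)$, for $0\le r\le L$ and a set $A$ of at most $b_r$ rows. If $r=L$, this stream is empty. Otherwise, each row of $A$ independently chooses a uniform $k$-subset of $[N]$. Let $A_t$ be the set of rows that chose $t$. Run $\mathrm{Push}_{r+1}(A_t)$ for $t=1,\dots,N$. We call these $N$ runs *windows*.

- $\mathrm{Push}_r(B)$, for $1\le r\le L$ and a set $B$ of at most $b_{r-1}$ rows. There are $M_r$ rounds with $b_r$ slots each. Fill all the slots with a uniformly random list of distinct rows of $V_r$. Choose a uniform injection $\pi$ from $B$ to the slots, and overwrite those slots with the rows of $B$. The other slots are *free*, and their rows are *decoys*. For each round in order, run $\mathrm{Load}_r$ on the decoys of that round, and then issue $(i,g_r)$ for every row $i$ of the round, in slot order.

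Thus $\mathrm{Push}_r(B)$ gives one gradient $g_r$ to each row of $B$. For $r<L$, the same gradient returns each decoy to zero.

**Divergence.** For distributions on a finite set, let
$$D(P\|Q)=\sum_x\big(P(x)-C\,Q(x)\big)_+=\max_G\big(P(G)-C\,Q(G)\big).$$
The first formula shows that $D$ is jointly convex and cannot increase when the same random map is applied to both arguments. The second shows that
$$D(P\|Q')\le D(P\|Q)+C\cdot\mathrm{TV}(Q,Q').\tag{6}$$

Fix an algorithm with $s$ bits of state. Where its transitions are undefined, extend them arbitrarily within the same state space. Fix its random string and the pools. For a random stream $\Sigma$, let $\Sigma[q]$ be the law of the state after reading $\Sigma$ from state $q$. Below, $j$ is uniform in $V_0$. Define
$$\alpha_r=\max_{q,\ B\subseteq V_{r-1},\ |B|<b_{r-1}}\ \mathbb E_j\,D\big(\mathrm{Push}_r(B\cup\{j\})[q]\ \big\|\ \mathrm{Push}_r(B)[q]\big),$$
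$$\omega_r=\max_{q,\ A\subseteq V_r,\ |A|<b_r}\ \mathbb E_j\,D\big(\mathrm{Load}_r(A)[q]\ \big\|\ \mathrm{Load}_r(A\cup\{j\})[q]\big).$$
The extra row is in the left argument for $\alpha_r$ and in the right argument for $\omega_r$. Since $\mathrm{Load}_L$ is empty, $\omega_L=0$.

For $q,B$ as in the definition of $\alpha_r$ and a fixed injection $\pi$, let $U_{q,\pi}$ be the law $\mathrm{Push}_r(B)[q]$ conditioned on $\pi$. Let $F_{q,\pi,j}$ be the corresponding law when the row in a uniformly random free slot is replaced by $j$, and $j$ is *treated as a decoy*. Put
$$\eta_r=\max_{q,B,\pi}\ \mathbb E_j\,\mathrm{TV}(F_{q,\pi,j},U_{q,\pi}).$$

**Proof of the lower bound in Theorem 5.1.** Let $L_0=\ln X/(p\ln\kappa)$, and take $L=\lfloor L_0-a(\ln\ln X)^2\rfloor$ for a large constant $a$. By Lemma A.3, the hard streams use at most $8\kappa^{pL}\le X\le n$ rows. The logarithm of their length is at most
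$$\tfrac12p\ln\kappa\cdot L^2+O(L\ln^2L)\ \le\ \tfrac12p\ln\kappa\cdot L_0^2\ \le\ \ln T.$$
Here the first inequality holds for large $a$ because $L^2\le L_0^2-aL_0(\ln\ln X)^2$, and the second holds because $X\le\Phi$.

Take the median of $O(\ln C)$ independent copies of an optimal tracking algorithm. The result has failure probability at most $1/(4C)$ and uses $s=O(S(n,T)\ln C)$ bits. Suppose that $s\le K/H$.

Lemmas A.5 and A.6 give, for $1\le r\le L$,
$$\omega_{r-1}\le\frac{\omega_r+C\eta_r}{1-2c}+\frac1{L^2}.$$
Since $\omega_L=0$ and $(1-2c)^{-L}\le2$, it follows that $\omega_0\le2C\sum_r\eta_r+2/L$. By Lemma A.4 and (5),
$$\mathbb E\,\eta_r=O\big(\sqrt{L^3/H}\big)=O(C^{-1}L^{-3/2}).$$
Averaging over the pools and the random string, we obtain $\mathbb E\,\omega_0=O(L^{-1/2})$.

Now query row $j$, and let $G$ be the event that the answer is at most $\varepsilon$. After $\mathrm{Load}_0(\emptyset)$ we have $m_j=0$, so $G$ has probability at least $3/4$. After $\mathrm{Load}_0(\{j\})$ we have $m_j=z>2\varepsilon$, so $G$ has probability at most $1/(4C)$. Therefore
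$$\tfrac34-C\cdot\tfrac1{4C}\le\mathbb E\,\omega_0=O(L^{-1/2}),$$
which is false for large $L$. Hence $s>K/H$, and
$$S(n,T)=\Omega\Big(\frac K{H\ln C}\Big)\ge\kappa^{pL}e^{-O(\ln^2L)}\ge Xe^{-O((\ln\ln X)^2)}.\qquad∎$$

**Lemma A.3.** *For every $j\in V_0$, all outcomes of $\mathrm{Load}_0(\emptyset)$ and $\mathrm{Load}_0(\{j\})$ are bounded streams. They end with $m_j=0$ and $m_j=z$, respectively. They use at most $8\kappa^{pL}$ rows and have length at most $(4NH)^L\kappa^{pL(L+1)/2}$.*

*Proof.* The only row of $V_0$ that can be touched is $j$. It receives no update in the first stream, and $k$ gradients $g_1$ in the second.

For $1\le r<L$, a row of $V_r$ is touched only while it is a decoy in the current round of a call to $\mathrm{Push}_r$. In that round it receives $k$ gradients $g_{r+1}$ and then one gradient $g_r$. So it moves monotonically from $0$ to $z_r$ and returns to $0$. Only one call to $\mathrm{Push}_r$ is active at a time. Hence, for every $r<L$, at most $b_r$ rows of $V_r$ are nonzero, each of magnitude at most $|z_r|$.

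Rows of $V_L$ receive only the gradient $g_L$, so their magnitude never exceeds $|g_L|/(1-\gamma)=\kappa|z_L|$. At all times, therefore,
$$\sum_i|m_i|^p\le z^p\Big(\sum_{r<L}b_r\lambda^{-pr}+4K\kappa^p\lambda^{-pL}\Big)\le z^p\Big(\frac1{1-\lambda^{-p}}+\frac LH+\frac{4\kappa^p}L\Big).$$
As $L\to\infty$, the right side tends to $z^p/(1-\kappa^{-p})<1$.

The number of rows is $4K(L+1)\le8\kappa^{pL}$. The length $\ell_r$ of $\mathrm{Load}_r$ satisfies $\ell_L=0$ and $\ell_{r-1}=NM_r(\ell_r+b_r)$. So $\ell_{r-1}+K\le2NM_r(\ell_r+K)$. Multiplying these inequalities and using $K\le\kappa^{pL}$ and $M_r\le2H\kappa^{p(L-r)}$ gives the length bound. ∎

**Lemma A.4 (one decoy is forgotten).** *For each fixed random string and each $1\le r\le L$, with the expectation taken over the pools,*
$$(\mathbb E\,\eta_r)^2=O\big((s+b_{r-1}L)\,L/K\big).$$

*Proof.* Condition on all pools other than $V_0$ and $V_r$. Then $W=V_0\cup V_r$ is a fixed set of $8K$ rows, and $V_0$ is a uniformly random half of it. Let $\bar\eta$ be the conditional mean of $\eta_r$, and assume $\bar\eta>0$. We build a protocol for disjointness on $[K]$.

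Identify $[K]$ with a subset of $W$, and reserve two further disjoint blocks of $W$, of sizes $4K$ and $2K$. Alice uses the first to pad $Y$ to size $4K$. Bob uses the second to pad $Y'$ to size $M_rb_r$. The intersection is unchanged. One trial proceeds as follows.

1. The players draw a public uniform permutation $\sigma$ of $W$. Alice sets $V_0=\sigma(Y)$ and $V_r=W\setminus V_0$.
2. Alice sends a triple $(q,B,\pi)$ attaining $\eta_r$, chosen as a function of the pools alone.
3. Bob fills the slots with $\sigma(Y')$ in uniformly random order and overwrites them according to $\pi$. He runs the rounds of $\mathrm{Push}_r$ from state $q$, treating all rows in free slots as decoys. For this he needs the deeper pools, but not the split of $W$. He returns the final state $q'$.
4. For each $j\in V_0$, let $G_j$ be the set of states on which $F_{q,\pi,j}$ exceeds $U_{q,\pi}$. Alice gives each $y\in Y$ the score $\mathbf 1[q'\in G_{\sigma(y)}]-U_{q,\pi}(G_{\sigma(y)})$.

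Since $\ln K=O(L)$, a trial costs $O(s+b_{r-1}L)$ bits. Condition on the restriction of $\sigma$ to $Y$.

If the sets are disjoint, Bob's list is a uniform list of distinct rows of $V_r$. Then $q'$ has law $U_{q,\pi}$, and every score has mean zero.

If $Y\cap Y'=\{y\}$, Bob's list has $j=\sigma(y)$ in a uniform slot and uniform distinct rows of $V_r$ elsewhere. That slot is overwritten with probability $\nu=|B|/(M_rb_r)\le1/2$. So $q'$ has law $(1-\nu)F_{q,\pi,j}+\nu U_{q,\pi}$, and the score of $y$ has conditional mean at least $\frac12\mathrm{TV}(F_{q,\pi,j},U_{q,\pi})$. Given the pools, $\sigma(y)$ is uniform in $V_0$. The score of $y$ therefore has mean at least $\bar\eta/2$.

Run $O(\bar\eta^{-2}\ln K)$ independent trials, and report an intersection if some average score exceeds $\bar\eta/4$. Scores lie in $[-1,1]$, so Hoeffding's inequality and a union bound over $Y$ give error at most $1/3$. The disjointness bound yields $\bar\eta^{-2}L(s+b_{r-1}L)=\Omega(K)$. This holds uniformly over the conditioning, which proves the lemma. ∎

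**Lemma A.5 (a real update resembles a cancellation).** *For $1\le r\le L$, we have $\alpha_r\le\omega_r+C\eta_r$.*

*Proof.* Fix $q$ and $B$. A uniform injection of $B\cup\{j\}$ consists of a uniform injection $\pi$ of $B$ and a uniform free slot for $j$. Let $R_{q,\pi,j}$ be the law $\mathrm{Push}_r(B\cup\{j\})[q]$ conditioned on $\pi$.

Compare the experiments defining $R_{q,\pi,j}$ and $F_{q,\pi,j}$. Condition on the slot of $j$, on the contents of the other slots, and on the state $q'$ at the start of the round containing $j$. These data have the same law in both experiments and are independent of the identity of $j$.

Let $A\subseteq V_r$ be the set of the other decoys in that round, so $|A|<b_r$. The first experiment now runs $\mathrm{Load}_r(A)$, and the second runs $\mathrm{Load}_r(A\cup\{j\})$. After that, they run identically distributed streams, including the update $(j,g_r)$. By post-processing and convexity,
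$$\mathbb E_j\,D(R_{q,\pi,j}\|F_{q,\pi,j})\le\omega_r.$$
By (6), $\mathbb E_j\,D(R_{q,\pi,j}\|U_{q,\pi})\le\omega_r+C\eta_r$. Average over $\pi$ and use convexity again. ∎

**Lemma A.6 (random windows reverse the divergence).** *For $1\le r\le L$, we have $\omega_{r-1}\le\alpha_r/(1-2c)+L^{-2}$.*

*Proof.* Fix a start state $q_0$ and a set $A\subseteq V_{r-1}$ with $|A|<b_{r-1}$. By convexity, we may also fix the sets $A_1,\dots,A_N$. Let $U_t$ and $R_t^j$ be the transition kernels on states induced by $\mathrm{Push}_r(A_t)$ and $\mathrm{Push}_r(A_t\cup\{j\})$.

Consider the path $\mathbf q=(q_0,\dots,q_N)$ of states at the window boundaries. Let $P$ be its law under $\mathrm{Load}_{r-1}(A)$, and let $Q_j$ be its law under $\mathrm{Load}_{r-1}(A\cup\{j\})$. The final state is a function of the path, so it suffices to bound $\mathbb E_j\,D(P\|Q_j)$.

Draw $\mathbf q\sim P$ and, independently, $j\in V_0$. Define
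$$Z_t=\min\Big\{C,\ \frac{R_t^j(q_{t-1},q_t)}{U_t(q_{t-1},q_t)}\Big\},\qquad d_t=D\big(R_t^j(q_{t-1},\cdot)\,\big\|\,U_t(q_{t-1},\cdot)\big).$$
Because $q_{t-1}$ is independent of $j$, we have $\mathbb E\,d_t\le\alpha_r$. Moreover,
$$\mathbb E[Z_t\mid j,q_0,\dots,q_{t-1}]=\sum_x\min\big\{C\,U_t(q_{t-1},x),\,R_t^j(q_{t-1},x)\big\}=1-d_t.$$
So the variables $Z_t-1+d_t$ are martingale differences. Each has variance at most $\mathbb E Z_t^2\le C$.

If $\sum_tZ_t<cN$, then either $\sum_td_t>(1-2c)N$ or $|\sum_t(Z_t-1+d_t)|>cN$. The inequalities of Markov and Chebyshev give
$$\Pr\Big[\sum_tZ_t<cN\Big]\le\frac{\alpha_r}{1-2c}+\frac C{c^2N}=\frac{\alpha_r}{1-2c}+\frac1{L^2}.\tag{7}$$

Now take $j$ and a path with $P(\mathbf q)>0$ and $\sum_tZ_t\ge cN$. Row $j$ chooses its $k$ windows uniformly, so
$$\frac{Q_j(\mathbf q)}{P(\mathbf q)}\ \ge\ \frac1{N^k}\sum_{t_1,\dots,t_k\text{ distinct}}Z_{t_1}\cdots Z_{t_k}\ \ge\ \Big(\frac{cN-kC}N\Big)^k\ \ge\ \Big(\frac c2\Big)^k=\frac1C.$$
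The second inequality follows by summing over one index at a time, since the excluded terms total at most $kC$. The third uses $kC\le2L^3C=cN/2$.

Such a path contributes nothing to $D(P\|Q_j)$. Every other path contributes at most $P(\mathbf q)$. Hence $\mathbb E_j\,D(P\|Q_j)$ is at most the probability in (7). ∎
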